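# Cluster Assignment Without Symmetry: Subquadratic Designs and Sparsity Bounds

Claude

*Autonomous unpublished manuscript*

**Summary.** How many edges does a network of $n$ identical agents and identical edge controllers need in order to split into $k$ clusters of prescribed sizes? Designs based on graph symmetry need order $n^2$ edges for typical sizes. We show that far fewer suffice. We consider scalar passive diffusive networks whose controllers have continuous, strictly increasing steady-state maps. We fix $k\ge 3$ and discard an arbitrarily small fraction of the size vectors. To assign the clusters exactly for every linear agent model, $\Theta(n^{1+1/(k-1)})$ edges are necessary and sufficient. For nonlinear agents, one graph with $O(n^{3/2})$ edges and one static two-slope controller assign the clusters exactly for every model whose steady-state input map is continuous, nondecreasing and has a zero. The exponent $3/2$ is optimal for $k=3$, and within $1/(2k)$ of optimal for larger $k$. Order $n^2$ edges become necessary again if the controller serving all these models has a positive derivative at the origin, or if the clusters must survive the failure of one agent.

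## 1 Introduction

In cluster agreement, the members of a multi-agent system (MAS) divide into groups, and each group settles on its own common output. When all agents run one model and all edges carry one controller, nothing but the interaction graph can tell the groups apart. The *cluster assignment* problem asks for a graph and a controller that produce groups of given sizes $r_1,\dots,r_k$, using as few edges as possible.

Sharf and Zelazo studied this problem for passive diffusively coupled networks [1, 2]. They had shown in [3] that agents in the same orbit of the automorphism group reach the same output, so they constructed oriented graphs with prescribed orbit sizes. They also proved [1, Theorem 2] that a connected graph with these orbit sizes has at least
$$m(r)=\min_{\mathcal T\text{ tree on }\{1,\dots,k\}}\ \sum_{\{i,j\}\in\mathcal T}\operatorname{lcm}(r_i,r_j) \tag{1}$$
edges. For fixed $k$ and typical sizes this is a constant fraction of all possible edges.

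Other treatments of cluster synchronization use orbits [4], or the more general balanced and externally equitable partitions [5–9]. For diffusive coupling this generality does not reduce the count. If all nodes of one cluster have equally many neighbors in another, and conversely, then the number of edges between the two is a multiple of both sizes, and (1) follows again. Synchrony patterns that are not equitable are known in particular models [10], and Laplacian eigenvectors with few distinct entries have also been studied [11, 12]. To our knowledge, it was open whether (1) limits cluster assignment itself or only these methods.

We show that (1) can be beaten by a power of $n$ as soon as $k\ge3$. Our designs produce exactly the prescribed clusters for every agent model in a large class, with no genericity assumption on the model. The table gives the minimum number of edges. It holds under Assumptions 1 and 2 below, which exclude controllers with integral action, for fixed $k\ge 3$ and all but an arbitrarily small fraction of the size vectors.

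| Requirement | Minimum number of edges |
|---|---|
| All linear agents | $\Theta(n^{1+1/(k-1)})$ |
| All agents, $k=3$ | $\Theta(n^{3/2})$ |
| All agents, $k\ge4$ | between $n^{3/2-1/(2k)-o(1)}$ and $O(n^{3/2})$ |
| All agents, controller with positive derivative at $0$ | $\Theta(n^2)$ |
| All linear agents, any one agent may fail | $\Theta(n^2)$ |

For linear agents, the least common multiple is replaced by a short integer solution of $\sum r_iz_i=0$. We build a sparse graph whose vector of out-degrees minus in-degrees is proportional to this solution and is also a Laplacian eigenvector. For nonlinear agents, we give the controller different slopes on the two sides of the origin. The orientation of an edge then selects one of two weights, and $O(\sqrt n)$ weighted edges per node imitate a dense network. The last two rows show that the quadratic costs found in [1] are unavoidable under those requirements, whether or not the graph is symmetric.

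Section 2 sets up the model and some tools. Section 3 contains the lower bounds, the constructions and their analysis. Section 4 gives two explicit examples, and Section 5 concludes.

**Notations.** An oriented graph $\mathcal G=(\mathbb V,\mathbb E)$ has no loops and at most one edge between any two nodes. Connected means weakly connected. The column of the incidence matrix $\mathcal E$ for an edge $v\to w$ has $+1$ in row $v$ and $-1$ in row $w$. The Laplacian is $L=\mathcal E\mathcal E^T$. The *imbalance* $d=\mathcal E\mathbf 1$ is the vector of out-degrees minus in-degrees.

The clusters $V_1,\dots,V_k$ have sizes $r=(r_1,\dots,r_k)$. We put $n=\sum r_i$, $r_{\min}=\min r_i$ and $\rho=\lceil n/r_{\min}\rceil$. For $x\in\mathbb R^k$, the lift $\hat x\in\mathbb R^{\mathbb V}$ equals $x_i$ on $V_i$. If $d$ is constant on $V_i$, its value there is written $d_i$. Scalar functions act on vectors entrywise, and $e_i$ is the $i$th unit vector.

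## 2 Steady States in Networked Systems

### 2.1 Diffusively Coupled Networks

We use the model of [1, 13] with scalar signals. Each node carries a copy of one agent, with input $u_v$ and output $y_v$. Each edge carries a copy of one controller, with input $\zeta_e$ and output $\mu_e$. The loop is closed by $\zeta=\mathcal E^Ty$ and $u=-\mathcal E\mu$.

**Assumption 1.** The steady-state input-output pairs of the agent are given by $u=\kappa(y)$, where $\kappa:\mathbb R\to\mathbb R$ is continuous, nondecreasing and has a zero.

**Assumption 2.** The steady-state pairs of the controller are given by $\mu=\gamma(\zeta)$, where $\gamma:\mathbb R\to\mathbb R$ is continuous and strictly increasing, and $\gamma(0)\ne0$.

From now on, an *agent* is such a function $\kappa$ and a *controller* is such a function $\gamma$. An agent is *linear* if $\kappa(y)=c(y-y_0)$ with $c\ge0$; the case $c=0$ is the integrator. A controller is *affine* if $\gamma(\zeta)=a+b\zeta$ with $a\ne0$ and $b>0$. The system simulated in [1] satisfies both assumptions.

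The steady-state outputs of the network are the solutions of
$$\Psi(y):=\kappa(y)+\mathcal E\gamma(\mathcal E^Ty)=0. \tag{2}$$
For $\zeta=\mathcal E^Ty$ and $\zeta'=\mathcal E^Ty'$ we have
$$(\Psi(y)-\Psi(y'))\cdot(y-y')=(\kappa(y)-\kappa(y'))\cdot(y-y')+(\gamma(\zeta)-\gamma(\zeta'))\cdot(\zeta-\zeta'), \tag{3}$$
and both terms on the right are nonnegative. On a connected graph, two solutions of (2) therefore differ by a constant and have the same level sets.

All our theorems concern (2). As in [1], convergence is supplied by passivity: if the agents are maximal equilibrium-independent passive (MEIP) and the controllers are output-strictly MEIP, the closed-loop signals converge to a steady state ([13], see also [3, Theorem 1]). The controllers we construct are static, increasing and Lipschitz, hence output-strictly MEIP.

We obtain solutions of (2) by minimizing a reduced energy.

**Lemma 1.** *Let $\Phi'=\kappa$, let $\mathsf d\in\mathbb R^k$ satisfy $r\cdot\mathsf d=0$, and let $c_{ij}\ge0$ be weights whose support is a connected graph on $\{1,\dots,k\}$. Then*
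$$J(x)=\sum_i r_i\big(\Phi(x_i)+\mathsf d_ix_i\big)+\frac12\sum_{i<j}c_{ij}r_ir_j(x_i-x_j)^2$$
*attains its minimum on $\mathbb R^k$, and also on the cone $x_1\le\dots\le x_k$.*

*Proof.* The terms not involving $\Phi$ are invariant under a common shift of the $x_i$, and their sum tends to infinity with $\max x_i-\min x_i$. The convex function $\Phi$ is minimal at a zero $y_0$ of $\kappa$. If all $x_i$ lie on one side of $y_0$, shifting them until one reaches $y_0$ does not increase $J$. Hence there is a bounded minimizing sequence. ∎

### 2.2 Integer Relations and Graphs with Prescribed Degrees

**Definition 1.** A *relation* for $r$ is a vector $z\in\mathbb Z^k$ with $r\cdot z=0$. Its *height* is $\|z\|_\infty$.

The next two lemmas apply classical techniques: integer rounding of flows [14] and edge switching [15].

**Lemma 2.** *Let $F$ be a real antisymmetric $k\times k$ matrix such that $z=Fr$ is an integer vector. There are integers $f_{vj}$, for $v\in V_i$ and $j\ne i$, with*
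$$|f_{vj}-F_{ij}r_j|<1,\qquad \sum_{j\ne i}f_{vj}=z_i,\qquad \sum_{v\in V_i}f_{vj}+\sum_{v\in V_j}f_{vi}=0.$$

*Proof.* Form a bipartite graph by joining each $v\in V_i$ to each pair $\{i,j\}$, and give this edge the weight $F_{ij}r_j$. The weights sum to $z_i$ at $v$ and to $0$ at $\{i,j\}$. The incidence matrix of a bipartite graph is totally unimodular, so every weight can be rounded up or down while keeping these sums. ∎

**Lemma 3.** *Let $k\ge2$, $\delta>0$, $K\ge1$ and $4K^2\delta<1$. Suppose that integers $d^\pm_{vj}\in[\delta r_j,K\delta r_j]$ are given for $v\in V_i$ and $j\ne i$, with*
$$\sum_{v\in V_i}d^+_{vj}=\sum_{v\in V_j}d^-_{vi}\qquad(i\ne j). \tag{4}$$
*Then there is a connected oriented graph, with no edges inside clusters, in which each $v$ has $d^+_{vj}$ edges to $V_j$ and $d^-_{vj}$ edges from $V_j$.*

*Proof.* By (4), some directed multigraph has these degrees. Suppose that $v\to w$, with $v\in V_i$ and $w\in V_j$, is one of several edges joining $v$ and $w$. There are at least $\delta r_ir_j$ edges from $V_i$ to $V_j$. At most $2K^2\delta^2r_ir_j$ of them start at a neighbor of $w$, and at most as many end at a neighbor of $v$. So one of them, $v'\to w'$, does neither. Replace $v\to w$ and $v'\to w'$ by $v\to w'$ and $v'\to w$. This switch preserves the degrees and increases the number of adjacent pairs. Repeating it gives an oriented graph.

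From any node one can follow edges forever, alternating between $V_1$ and $V_2$. Thus each component has an edge from $V_1$ to $V_2$ that lies on a cycle. Switching two such edges from different components merges the components and keeps the graph oriented. ∎

## 3 Cluster Assignment in MAS

**Definition 2.** A *design* for $r$ consists of a connected oriented graph, a partition $V_1,\dots,V_k$ of its nodes with $|V_i|=r_i$, and a controller. It is *valid* for a class of agents if, for every agent in the class, (2) has a solution whose level sets are exactly $V_1,\dots,V_k$. It is *fault tolerant* for the class if it is valid and remains a valid design after any one node is deleted from the graph and from its cluster. An emptied cluster is discarded.

**Problem 1.** Find the least number of edges in a design for $r$ that is

- valid for all linear agents, denoted $\mathrm{opt}_{\rm lin}(r)$;
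- valid for all agents, denoted $\mathrm{opt}_{\rm all}(r)$;
- valid for all agents, with $\gamma$ differentiable at $0$ and $\gamma'(0)>0$, denoted $\mathrm{opt}_{\rm diff}(r)$;
- fault tolerant for all linear agents, denoted $\mathrm{opt}_{\rm ft}(r)$.

Our main result is the following.

**Theorem 1.** *Fix $k\ge3$ and $\varepsilon>0$. There is a constant $C$ such that, for every sufficiently large integer $X$, all but $\varepsilon X^k$ of the vectors $r\in\{1,\dots,X\}^k$ satisfy:*

1. $C^{-1}n^{1+1/(k-1)}\le \mathrm{opt}_{\rm lin}(r)\le Cn^{1+1/(k-1)}$;
2. $C^{-1}n^{3/2}(n\log n)^{-1/(2k)}\le \mathrm{opt}_{\rm all}(r)\le Cn^{3/2}$;
3. *each of $m(r)$, $\mathrm{opt}_{\rm diff}(r)$ and $\mathrm{opt}_{\rm ft}(r)$ lies between $C^{-1}n^2$ and $n^2/2$.*

Since $\mathrm{opt}_{\rm all}\ge\mathrm{opt}_{\rm lin}$, both have order $n^{3/2}$ when $k=3$. For $k\ge4$, parts 1 and 2 show that nonlinear agents cost a power of $n$ more than linear ones. Sections 3.1–3.4 prove bounds for individual size vectors, and Section 3.5 derives Theorem 1 from them.

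**Remark 1.** Assumption 2 excludes two extreme cases. The integrating controller $\dot\mu=\zeta+1$ forces $\zeta=-1$ on every edge, as in formation control [16]. With it, any tree whose edges run from $V_i$ to $V_{i+1}$ assigns the clusters. A constant $\gamma$ is an open-loop bias, which admits no steady state for integrator agents unless $d=0$. Our lower bounds are not claimed for such controllers.

We will use one dense graph as a fallback. The *complete layered graph* has all edges from $V_i$ to $V_j$ for $i<j$, and no others.

**Lemma 4.** *Let $k\ge2$. In the complete layered graph, $d$ has level sets $V_1,\dots,V_k$, and $Ld=nd$. With any affine controller, this graph is valid for all agents.*

*Proof.* The numbers $d_i=\sum_{j>i}r_j-\sum_{j<i}r_j$ are strictly decreasing and $\sum r_id_i=0$. On $V_i$ we have $L\hat x=nx_i-r\cdot x$, so $Ld=nd$. For $y=\hat x$, equation (2) becomes
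$$\kappa(x_i)+bnx_i=b\,r\cdot x-ad_i.$$
Lemma 1, with $\mathsf d_i=ad_i$ and $c_{ij}=b$, gives a solution. The right sides are distinct, so the $x_i$ are distinct. ∎

### 3.1 Sparsity Bounds Without Symmetry

**Theorem 2.** *Let $k\ge2$. If a design is valid for all linear agents, then $d=\hat z$ for a nonzero relation $z$. In particular,*
$$|\mathbb E|\ge\frac12\sum_ir_i|z_i|.$$

*Proof.* Let $y(c)$ solve (2) for $\kappa(y)=cy$ with $c>0$. Since $\Psi(0)=\gamma(0)d$, identity (3) with $y'=0$ gives $c\|y(c)\|\le|\gamma(0)|\,\|d\|$. Hence, as $c\to\infty$,
$$y(c)\to0,\qquad cy(c)=-\mathcal E\gamma(\mathcal E^Ty(c))\to-\gamma(0)d.$$
Each $y(c)$ is constant on clusters, so $d=\hat z$ for some $z\in\mathbb Z^k$. The entries of $d$ sum to zero, so $z$ is a relation. If $z=0$, then $y=0$ solves (2) and there is only one cluster. Finally, each node $v$ has degree at least $|d_v|$. ∎

**Remark 2.** For $k=2$, every relation is a multiple of $(r_2,-r_1)/\gcd(r_1,r_2)$. Theorem 2 then gives $|\mathbb E|\ge\operatorname{lcm}(r_1,r_2)$, so three clusters are needed to beat (1).

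For an affine controller, the bound already applies to a design valid on any small interval of values $c>0$. Indeed, $y(c)=-a(cI+bL)^{-1}d$ is rational in $c$, so equalities between its entries extend to all $c>0$.

Nonlinear agents impose more structure. Call an edge from $V_i$ to $V_j$ *forward* if $i<j$ and *backward* if $i>j$. For $v\notin V_j$, let $P_{vj}$ and $Q_{vj}$ be the numbers of forward and backward edges between $v$ and $V_j$. The next proof varies the agent in order to move the cluster values, an idea from the theory of rigid equilibria [5].

**Theorem 3.** *Let a design be valid for all agents, and number its clusters by increasing output for the agent $\kappa(y)=y$. There are $\alpha,\beta>0$ such that, for all $i\ne j$, the number*
$$W_{ij}=\beta P_{vj}+\alpha Q_{vj}$$
*is the same for all $v\in V_i$. If $\gamma'(0)$ exists and is positive, one can take $\alpha=\beta=1$, and then $|\mathbb E|\ge m(r)$.*

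*Proof.* Put $U_v(x)=-[\mathcal E\gamma(\mathcal E^T\hat x)]_v$, and let $\bar U_i(x)$ be its average over $V_i$. Consider the open set
$$\Omega=\{x:\ x_1<\dots<x_k,\ \ \bar U_1(x)<\dots<\bar U_k(x)\}.$$

We first show that $U_v=\bar U_i$ on $\Omega$ for $v\in V_i$. Given $x\in\Omega$, choose an increasing homeomorphism $\kappa$ of $\mathbb R$ with $\kappa(x_i)=\bar U_i(x)$ for all $i$. For this agent, $\Psi(\hat x)$ sums to zero on each cluster. By validity, $\Psi(\hat x')=0$ for some $x'\in\mathbb R^k$. The left side of (3) therefore vanishes for $\hat x$ and $\hat x'$. Since $\kappa$ is strictly increasing, $x=x'$. Thus $\Psi(\hat x)=0$, as claimed.

Next write $y(c)=\hat x(c)$ for the solutions in the proof of Theorem 2. By (3),
$$c\|y(c)-y(c')\|\le|c-c'|\,\|y(c')\|,$$
so $x(c)$ is continuous. Its entries are always distinct, so their order does not change. As $\bar U_i(x(c))=cx_i(c)$, the whole curve lies in $\Omega$.

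Fix $v,v'\in V_i$ and $j\ne i$, and let $\Delta P=P_{vj}-P_{v'j}$ and $\Delta Q=Q_{vj}-Q_{v'j}$. With $\tau=|x_i-x_j|$, the part of $U_v-U_{v'}$ that depends on $x_j$ is
$$\pm\big(\Delta Q\,\gamma(\tau)-\Delta P\,\gamma(-\tau)\big).$$
Varying $x_j$ alone shows that this function is constant near each value $\tau=|x_i(c)-x_j(c)|$. Since $x(c)\to0$, these values cover an interval $(0,\tau_0]$, where $\tau_0$ can be chosen common to all pairs $i,j$. By continuity at $0$,
$$\Delta P\,\big(\gamma(0)-\gamma(-\tau)\big)+\Delta Q\,\big(\gamma(\tau)-\gamma(0)\big)=0\qquad(0<\tau\le\tau_0).$$
Taking $\tau=\tau_0$ proves the first assertion.

If $\gamma'(0)>0$, divide by $\tau$ and let $\tau\to0$ to get $\Delta P+\Delta Q=0$. The count of [1] now applies. The number of edges between $V_i$ and $V_j$ is divisible by $r_i$ and by $r_j$, and the pairs of adjacent clusters contain a spanning tree. ∎

We now turn each of these necessary conditions into a construction.

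### 3.2 Construction for Linear Agents

Let $k\ge3$ and let $z$ be a relation with distinct entries. Number the clusters so that $z_1<\dots<z_k$, and put $R=z_k-z_1$.

If each node had $\lambda r_j/n$ neighbors in $V_j$, then $\hat z$ would be a Laplacian eigenvector. These numbers are usually not integers. However, the eigenvector equation imposes only one linear condition at each node, so different nodes can round them differently.

**Lemma 5.** *Let $\lambda$ be a positive multiple of $R$. There are vectors $M_v\in\mathbb Z^k$, $v\in\mathbb V$, such that*

- *(a) $\mathbf 1\cdot M_v=\lambda$ and $z\cdot M_v=0$;*
- *(b) $\sum_{v\in V_i}M_{vj}=\sum_{v\in V_j}M_{vi}$ for all $i,j$;*
- *(c) $|M_{vj}-\lambda r_j/n|\le R+R^2/(2r_i)$ for $v\in V_i$.*

*Proof.* Let $\mathcal N=\{x\in\mathbb R^k:\mathbf 1\cdot x=z\cdot x=0\}$. The integer vectors
$$b_l=(z_{l+1}-z_l)e_{l-1}-(z_{l+1}-z_{l-1})e_l+(z_l-z_{l-1})e_{l+1},\qquad 2\le l\le k-1,$$
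form a basis of $\mathcal N$. Let $B$ be the matrix with these columns. The absolute values of the nonzero entries in row $j$ are among
$$z_{j-1}-z_{j-2},\qquad z_{j+1}-z_{j-1},\qquad z_{j+2}-z_{j+1},$$
so they sum to at most $R$. Rounding coefficients in this basis shows that each point of $\mathcal N$ is within $R/2$, in the maximum norm, of an integer point of $\mathcal N$.

We first choose the cluster totals. The vectors $r$ and $z_ke_1-z_1e_k$ are orthogonal to $z$ and have coordinate sums $n$ and $R$. An integer combination $\omega$ of them thus satisfies $z\cdot\omega=0$ and $\mathbf 1\cdot\omega=g_0$, where $g_0=\gcd(n,R)$. The matrix
$$T^0=\frac{\lambda}{g_0}\Big(r\omega^T+\omega r^T-\frac n{g_0}\,\omega\omega^T\Big)$$
is integral and symmetric, with $T^0\mathbf 1=\lambda r$ and $T^0z=0$. Since $r-(n/g_0)\omega\in\mathcal N$,
$$\frac\lambda n rr^T-T^0=\frac\lambda n\Big(r-\frac n{g_0}\omega\Big)\Big(r-\frac n{g_0}\omega\Big)^T=BYB^T$$
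for a real symmetric matrix $Y$. Round its entries to nearest integers, symmetrically, to get $Y'$, and put $T=T^0+BY'B^T$. Then $T$ is integral and symmetric, and
$$T\mathbf 1=\lambda r,\qquad Tz=0,\qquad |T_{ij}-\lambda r_ir_j/n|\le R^2/2.$$

We now divide row $T_i$ among the nodes of $V_i$. For $0\le p\le r_i$, the vector $(p/r_i)T_i-p(\lambda/g_0)\omega$ lies in $\mathcal N$. Hence there is $\pi_p\in\mathbb Z^k$ with
$$\mathbf 1\cdot\pi_p=p\lambda,\qquad z\cdot\pi_p=0,\qquad \|\pi_p-(p/r_i)T_i\|_\infty\le R/2.$$
Choose $\pi_0=0$ and $\pi_{r_i}=T_i$. Give the $p$th node of $V_i$ the vector $\pi_p-\pi_{p-1}$. These vectors satisfy (a), sum to $T_i$, and lie within $R$ of $T_i/r_i$. This gives (b) and (c). ∎

> **Algorithm 1: Building a sparse graph for linear agents**
>
> **Input:** Sizes $r$ with $k\ge3$, and a relation $z_1<\dots<z_k$.
>
> 1. If $134\rho R\ge n$, return the complete layered graph.
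> 2. Put $\lambda=4\rho R$, and take the vectors $M_v$ of Lemma 5.
> 3. Apply Lemma 2 to $F_{ij}=(z_i-z_j)/n$, obtaining integers $f_{vj}$.
> 4. Return the graph of Lemma 3 with $d^\pm_{vj}=M_{vj}\pm f_{vj}$.

**Theorem 4.** *Algorithm 1 returns a connected oriented graph of maximum degree at most $134\rho R$. Its imbalance is a Laplacian eigenvector with level sets $V_1,\dots,V_k$. With every affine controller, the graph is valid for all linear agents.*

*Proof.* If the algorithm stops in step 1, use Lemma 4. Otherwise $R<r_{\min}/134$. In step 3 we have $Fr=z$ and $|F_{ij}r_j|<R$, so $|f_{vj}|\le R$.

Put $\delta=\lambda/(3n)$, which is less than $1/100$. By Lemma 5(c),
$$|d^\pm_{vj}-3\delta r_j|\le2R+\frac{R^2}{2r_i}<\frac{8R}3\le2\delta r_j.$$
Condition (4) follows from Lemma 5(b) and Lemma 2. So Lemma 3 applies with $K=5$, and every degree is at most $10\delta n<14\rho R$.

For $v\in V_i$, the imbalance is $d_v=2\sum_{j\ne i}f_{vj}=2z_i$. The node $v$ has $2M_{vj}$ neighbors in $V_j$ for $j\ne i$. By Lemma 5(a),
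$$(L\hat z)_v=2\sum_{j=1}^kM_{vj}(z_i-z_j)=2\lambda z_i.$$
Thus $Ld=2\lambda d$. For $\kappa(y)=c(y-y_0)$ and $\gamma(\zeta)=a+b\zeta$, equation (2) is solved by
$$y=y_0\mathbf 1-\frac{a}{c+2b\lambda}\,d,$$
whose level sets are $V_1,\dots,V_k$. ∎

### 3.3 Construction for Nonlinear Agents

By Theorem 3, a design that beats (1) for all agents cannot use a controller with a positive derivative at $0$. We use
$$\gamma_{\alpha,\beta}(\zeta)=\begin{cases}1+\alpha\zeta,&\zeta\ge0,\\ 1+\beta\zeta,&\zeta\le0.\end{cases}$$
If the cluster outputs increase with the index, then forward edges have slope $\beta$ and backward edges have slope $\alpha$. A node can then exchange $\beta$ backward edges for $\alpha$ forward edges without changing its total weight. We use these exchanges to remove the divisibility obstruction. We must also ensure that the outputs are in the intended order for every agent.

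Let $k\ge3$ and put
$$S=\sum_jjr_j,\qquad g=\gcd(n,S),\qquad w_i=\sum_j(j-i)r_j=S-in.$$
Let $h$ be the least height of a nonzero relation whose first $k-1$ entries form an arithmetic progression. The vector $w$ is such a relation, so $h\le\|w\|_\infty\le kn$. Write $s_{ij}=\operatorname{sgn}(j-i)$, and let $\chi_i$ be $1$ for $i=k$ and $0$ otherwise.

> **Algorithm 2: Building a sparse design for all agents**
>
> **Input:** Sizes $r$ with $k\ge3$.
>
> 1. Put $\delta=24k\rho g/h$. If $100k^2\delta\ge1$, return the complete layered graph and $\gamma_{1,1}$.
> 2. Choose integers $\xi_0,\xi_1$ with $\xi_0n+\xi_1S=-gr_k$. Put $z_i=\xi_0+\xi_1i+g\chi_i$ and $\theta=-\xi_1/n$.
> 3. Put $A=\lceil2kn/h\rceil$. Find integers $p,q$ and $1\le\alpha,\beta\le A$ with
> $$\sigma_1:=p+\alpha\theta\in[4\delta,5\delta],\qquad \sigma_2:=q-\beta\theta\in[2\delta,3\delta].$$
> 4. Apply Lemma 2 to $F_{ij}=\theta(j-i)+g(\chi_i-\chi_j)/n$, obtaining integers $f_{vj}$.
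> 5. For $v\in V_i$ and $j\ne i$, put
> $$P_{vj}=p|j-i|r_j+\alpha s_{ij}f_{vj},\qquad Q_{vj}=q|j-i|r_j-\beta s_{ij}f_{vj}.$$
> 6. Return $\gamma_{\alpha,\beta}$ and the graph of Lemma 3 with $(d^+_{vj},d^-_{vj})$ equal to $(P_{vj},Q_{vj})$ for $j>i$, and to $(Q_{vj},P_{vj})$ for $j<i$.

**Theorem 5.** *For every $r$ with $k\ge3$, Algorithm 2 returns a design that is valid for all agents and has maximum degree at most $2400k^3\rho gn/h$.*

*Proof.* The claimed bound equals $100k^2\delta n$. If the algorithm stops in step 1, Lemma 4 finishes the proof. Assume it does not. We show in turn that the slopes exist, that the graph exists, that (2) reduces to $k$ equations on ordered outputs, and that these equations have a strictly ordered solution.

*The slopes.* The vector $z$ in step 2 is a relation, and
$$z_i-\theta w_i=g(\chi_i-r_k/n),\qquad\text{so}\qquad\|z-\theta w\|_\infty\le g. \tag{5}$$
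By Dirichlet's approximation theorem [17], there are coprime integers $N,\ell$ with $1\le N\le A$ and $|N\theta-\ell|\le1/A$. The first $k-1$ entries of the relation $Nz-\ell w$ form an arithmetic progression. The last entry departs from it by $Ng$, so this relation is nonzero. Therefore
$$h\le\|N(z-\theta w)+(N\theta-\ell)w\|_\infty\le Ng+\frac{kn}A\le Ng+\frac h2.$$
Hence $N\ge h/(2g)$ and $3/N\le\delta$.

Modulo $1$, every multiple of $1/N$ is within $1/A\le1/N$ of one of $\theta,2\theta,\dots,N\theta$. So these points meet every closed interval of length $\delta$ modulo $1$, and the same holds for their negatives. Step 3 can thus be carried out. Also $A\le3kn/h$, which gives
$$2gA\le\delta r_{\min}/4. \tag{6}$$

*The graph.* By (5), the matrix in step 4 satisfies $Fr=z$. Lemma 2 gives $|f_{vj}-\theta(j-i)r_j|\le g+1\le2g$. By (6), $P_{vj}$ and $Q_{vj}$ are within $\delta r_{\min}/4$ of $\sigma_1|j-i|r_j$ and $\sigma_2|j-i|r_j$, respectively. Both therefore lie in $[\delta r_j,5k\delta r_j]$.

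The sums $\sum_{v\in V_i}P_{vj}$ and $\sum_{v\in V_i}Q_{vj}$ are symmetric in $i,j$ by Lemma 2, which is condition (4). Lemma 3 applies with $K=5k$, and every degree is at most $10k\delta n$.

*The reduced equations.* Put
$$t=\beta p+\alpha q=\beta\sigma_1+\alpha\sigma_2>0,\qquad \sigma=\sigma_1-\sigma_2\ge\delta.$$
For $v\in V_i$, step 5 gives $\beta P_{vj}+\alpha Q_{vj}=t|j-i|r_j$ and
$$d_v=\sum_{j\ne i}s_{ij}(P_{vj}-Q_{vj})=(p-q)w_i+(\alpha+\beta)z_i=\sigma w_i+\nu_i,$$
where $\nu_i=(\alpha+\beta)(z_i-\theta w_i)$. By (5) and (6),
$$|\nu_i|\le\sigma r_{\min}/4. \tag{7}$$
If $x_1\le\dots\le x_k$, it follows that $\Psi(\hat x)$ is constant on $V_i$, with value
$$G_i(x)=\kappa(x_i)+d_i+t\sum_j|j-i|r_j(x_i-x_j)=\kappa(x_i)+\nu_i+\sum_j(j-i)r_j\phi_{ij}, \tag{8}$$
where $\phi_{ij}=\sigma-t|x_i-x_j|$.

*The order.* Take $J$ as in Lemma 1, with $\mathsf d_i=d_i$ and $c_{ij}=t|j-i|$. Let $x$ minimize $J$ on the cone $x_1\le\dots\le x_k$. Since $\partial J/\partial x_i=r_iG_i$, it suffices to prove that $x$ is an interior point. Common shifts preserve the cone, so $\sum r_i\kappa(x_i)=0$. As $\kappa(x_i)$ is nondecreasing in $i$,
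$$\sum_{i\le l}r_i\kappa(x_i)\le0\le\sum_{i>l}r_i\kappa(x_i)\qquad\text{for every }l. \tag{9}$$

Suppose that $x_a=\dots=x_b$ is a maximal block of equal entries, with $a<b$. Lowering $x_a$ and raising $x_b$ are both feasible, so $G_a\le0\le G_b$. By (8),
$$0\ge G_a-G_b=\nu_a-\nu_b+(b-a)\sum_jr_j\phi_{bj}.$$
With (7), this gives $\sum_jr_j\phi_{bj}\le\sigma r_{\min}/2$. The indices in the block contribute at least $2\sigma r_{\min}$ to the sum. Hence the contribution of $j>b$ or that of $j<a$ is at most $-\frac34\sigma r_{\min}$.

Consider the first case, in which $b<k$. Put $\tau_l=\sum_{j\ge l}r_j\phi_{bj}$, so that $\tau_{b+1}\le-\frac34\sigma r_{\min}$. The numbers $\phi_{bj}$ are nonincreasing for $j>b$. If some $\tau_l$ with $l>b$ were positive, then $\phi_{b,b+1},\dots,\phi_{bl}$ would be positive, and so would $\tau_{b+1}$. Thus all these tails are nonpositive.

For $i\le b<j$ we have $\phi_{ij}\le\phi_{bj}$. For each $i\le b$, therefore,
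$$\sum_{j>b}(j-i)r_j\phi_{ij}\le(b+1-i)\tau_{b+1}+\sum_{l\ge b+2}\tau_l\le-\frac34\sigma r_{\min}.$$
In $\sum_{i\le b}r_iG_i$, the terms $(j-i)r_ir_j\phi_{ij}$ with $i,j\le b$ cancel. The last inequality, (7) and (9) then give $\sum_{i\le b}r_iG_i<0$. But $x_b<x_{b+1}$, so raising $x_1,\dots,x_b$ together is feasible and decreases $J$. This is a contradiction.

In the second case, the same computation with the indices reversed gives $\sum_{i\ge a}r_iG_i>0$. Lowering $x_a,\dots,x_k$ together then decreases $J$, again a contradiction.

So $x_1<\dots<x_k$ and every $G_i(x)$ vanishes. The lift $\hat x$ solves (2) and has the required level sets. ∎

**Remark 3.** Algorithm 2 uses no information about the agent. The overall controller gain is also free, since multiplying $\gamma$ by a positive constant is equivalent to rescaling $\kappa$. The ratio $\alpha/\beta$ does depend on the sizes, and it must be implemented exactly.

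### 3.4 Fault-Tolerant Designs

It is shown in [1, Proposition 2] that orbits survive a node deletion only if adjacent clusters are completely joined. Replacing the degree by the imbalance extends that argument to arbitrary designs.

**Theorem 6.** *Let $k\ge3$. In a design that is fault tolerant for all linear agents, two clusters $V_i,V_j$ are joined either by no edges or by $r_ir_j$ edges. Consequently,*
$$r_{\min}(n-r_{\min})\le\mathrm{opt}_{\rm ft}(r)\le n^2/2.$$

*Proof.* Let $v\in V_j$ and $i\ne j$. By Theorem 2, the imbalance is constant on $V_i$ both before and after $v$ is deleted. The deletion changes it exactly at the neighbors of $v$. So $v$ is adjacent to all of $V_i$ or to none of it. Exchanging the roles of $i$ and $j$ proves the first assertion.

Choose a spanning tree of pairs of adjacent clusters, rooted at a smallest cluster. Each other cluster $V_i$ has at least $r_ir_{\min}$ edges to its parent, which gives the lower bound. For the upper bound, deleting a node from the complete layered graph leaves another such graph with at least two clusters, and Lemma 4 applies. ∎

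### 3.5 Typical Cluster Sizes

Let $r$ be uniformly distributed on $\{1,\dots,X\}^k$.

**Lemma 6.** *Let $\mathcal S\subset\mathbb R^k$ be a fixed subspace of dimension $s\ge2$, and let $1\le H\le X$. The probability that $\mathcal S$ contains a nonzero relation of height at most $H$ is $O_k(H^{s-1}/X)$.*

*Proof.* It suffices to consider primitive vectors $z$. Suppose that $z$ has height $H'\le H$, attained in the first coordinate, say. If $r\cdot z=0$, then $r_2,\dots,r_k$ determine $r_1$, and $\sum_{i\ge2}r_iz_i\equiv0\pmod{H'}$. By primitivity, this congruence has $(H')^{k-2}$ solutions modulo $H'$. Each has at most $(2X/H')^{k-1}$ lifts. So the probability that $r\cdot z=0$ is at most $2^{k-1}/(H'X)$.

The subspace projects injectively onto some $s$ coordinates, so it has at most $(2H'+1)^s$ integer points of height at most $H'$. Summing over dyadic ranges of the height gives the result. ∎

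*Proof of Theorem 1.* We first exclude a set of sizes of probability at most $\varepsilon/2$.

The probability that $r_{\min}<\eta X$ is at most $k\eta$. An integer $l$ divides two given entries of $r$ with probability at most $l^{-2}$. Given $r_3,\dots,r_k$, the condition $l\mid\gcd(n,S)$ fixes $r_1$ and $r_2$ modulo $l$. It requires $l\le kX$, so it has probability at most $(1/l+1/X)^2\le(k+1)^2l^{-2}$. We sum these bounds over $l>G$.

We also apply Lemma 6 to $\mathbb R^k$, to the hyperplanes $z_i=z_j$, and to the three-dimensional space that defines $h$. Choose $\eta>0$ small and an integer $G$ large, depending on $k$ and $\varepsilon$. For large $X$, the following then hold with probability at least $1-\varepsilon/2$:

- (A) $r_{\min}\ge\eta X$, $g\le G$, and $\gcd(r_i,r_j)\le G$ for $i\ne j$.
- (B) Every nonzero relation has height at least $\eta X^{1/(k-1)}$.
- (C) Every nonzero relation of height at most $(kX)^{1/(k-1)}$ has distinct entries.
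- (D) $h\ge\eta X^{1/2}$.

Here (C) fails with probability only $O_k(X^{-1/(k-1)})$. Below, implied constants depend on $k,\eta,G$. By (A), $n=\Theta(X)$ and $\rho=O(1)$.

*Part 1.* The lower bound follows from Theorem 2, (A) and (B). For the upper bound we use the pigeonhole argument of Siegel's lemma [17]. Put $H=\lfloor n^{1/(k-1)}\rfloor$. The map $x\mapsto r\cdot x$ takes at most $nH+1<(H+1)^k$ values on $\{0,\dots,H\}^k$. Two points with the same value differ by a nonzero relation of height at most $H$. By (C), its entries are distinct. Theorem 4 gives a design with $O(nH)$ edges.

*Part 3.* By (A), $\operatorname{lcm}(r_i,r_j)\ge\eta^2X^2/G$ for $i\ne j$. The claim follows from (1), Theorem 3, Lemma 4 and Theorem 6.

*Part 2.* The upper bound follows from Theorem 5, (A) and (D). For the lower bound, put
$$D=\big\lfloor\eta'(X^{k-1}/\log X)^{1/(2k)}\big\rfloor,$$
where $\eta'>0$ will be chosen last. Note that $D^2=o(X)$. We count the vectors $r$ that satisfy (A) and have a design, valid for all agents, with at most $Dr_{\min}/2$ edges. In such a design, each $V_i$ contains a node $v_i$ of degree at most $D$.

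We first bound the weights $\alpha,\beta$ of Theorem 3. For large $X$ the design has fewer than $m(r)$ edges. By the count at the end of the proof of that theorem, there are $i\ne j$ and $v\in V_i$ with
$$(\Delta P,\Delta Q)=(P_{vj}-P_{v_ij},\ Q_{vj}-Q_{v_ij})\ne(0,0).$$
Since $\beta\Delta P+\alpha\Delta Q=0$, both differences are nonzero and their signs are opposite. We may thus rescale $\alpha,\beta$ to coprime integers, with $\alpha\mid\Delta P$ and $\beta\mid\Delta Q$. The negative difference has absolute value at most $D$, and the positive one is at most $X$. Writing $a=\max(\alpha,\beta)$ and $b=\min(\alpha,\beta)$, we get
$$a\le X,\qquad b\le D.$$

Now consider adjacent clusters $V_i,V_j$. Counting weighted edges gives $r_iW_{ij}=r_jW_{ji}$. By (A), the number
$$t_{ij}=G!\,W_{ij}/r_j=G!\,W_{ji}/r_i$$
is a positive integer. Evaluating $W_{ij}$ at $v_i$ gives $W_{ij}=ap+bq$, with integers $p,q\ge0$ and $p+q\le D$. Therefore
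$$t_{ij}=O(aD/X)=O(D),\qquad 1\le p\le t_{ij}X/a.$$
Here $p\ne0$ because $W_{ij}\ge\eta X/G!>D^2\ge bq$.

Fix $a$, $b$ and $t=t_{ij}$. The pair $(p,q)$ determines $r_j$, and $t'=t/\gcd(t,G!)$ divides $ap+bq$. Put $b'=\gcd(b,t')$. As $a$ and $b$ are coprime, $b'$ divides $p$, which leaves at most $tX/(ab')$ values of $p$. For each of them, $q$ lies in one residue class modulo $t'/b'$. This leaves at most $Db'/t'+1=O(Db'/t)$ values of $q$. So there are $O(XD/a)$ possible values of $r_j$.

The pairs of adjacent clusters contain a spanning tree, which can be chosen in $O(1)$ ways. For fixed $a,b$, choose $t_{ij}$ on its $k-1$ edges, and then choose each $r_j$ using one tree edge at $j$. The number of possible vectors $r$ is
$$O\Big((aD/X)^{k-1}(XD/a)^k\Big)=O\big(D^{2k-1}X/a\big).$$
Summing over $b\le D$ and $a\le X$ gives
$$O(D^{2k}X\log X)=O\big((\eta')^{2k}X^k\big).$$
For small $\eta'$ this is at most $\varepsilon X^k/2$. Every other vector satisfying (A) has $\mathrm{opt}_{\rm all}(r)>Dr_{\min}/2$, which is the required bound. ∎

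## 4 Numerical Examples

The constants in the algorithms are generous. The following two designs use the same mechanisms at moderate sizes and can be checked by hand.

**Linear agents.** Let $r=(601,101,100)$, for which $m(r)=70200$. Write $V_2=\{b_l:l\in\mathbb Z_{101}\}$ and $V_3=\{c_l:l\in\mathbb Z_{100}\}$. Let $V_1$ consist of nodes $a_l,a'_l$, $l\in\mathbb Z_{101}$, and $399$ further nodes.

Add the edges $b_l\to a_l$, $b_{l+1}\to a_l$ and $a_l\to b_{l+2}$, and the same edges with $a'_l$ in place of $a_l$. Next, list the $202$ nodes $a_l,a'_l$ once each, followed by each of the other $399$ nodes twice in succession. Add an edge from $c_{p\bmod100}$ to the $p$th entry of this list.

The graph is connected and has $1606$ edges. Its imbalance takes the values $(-2,2,10)$ on the three clusters, and $Ld=12d$. For the agent $\dot y=-y+u$ and the controller $\mu=1+\zeta$, the steady state is $y=-d/13$. The first cluster contains nodes of degree $2$ and nodes of degree $4$, so no symmetry accounts for their agreement.

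**All agents.** Let $r=(94,101,93)$, for which $m(r)=18135$. Use the controller $\gamma_{10,1}$ and the following counts $(P,Q)$.

| Nodes | Toward $V_1$ | Toward $V_2$ | Toward $V_3$ | Imbalance |
|---|---|---|---|---|
| all of $V_1$ | – | $(21,8)$ | – | $13$ |
| $45$ nodes of $V_2$ | $(14,8)$ | – | $(23,7)$ | $10$ |
| $56$ nodes of $V_2$ | $(24,7)$ | – | $(33,6)$ | $10$ |
| all of $V_3$ | – | $(31,7)$ | – | $-24$ |

The classes $V_1\to V_2$, $V_2\to V_1$, $V_2\to V_3$ and $V_3\to V_2$ contain $1974$, $752$, $2883$ and $651$ edges, for a total of $6260$. In the switching argument of Lemma 3, at most $1347$, $480$, $2463$ and $539$ edges of these classes are unavailable. That argument therefore gives a connected oriented realization.

For ordered outputs, (2) reduces to
$$\begin{aligned}
\kappa(x_1)+13+101(x_1-x_2)&=0,\\
\kappa(x_2)+10+94(x_2-x_1)+93(x_2-x_3)&=0,\\
\kappa(x_3)-24+101(x_3-x_2)&=0.
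\end{aligned}$$
Lemma 1 gives a solution of this system, and it satisfies $\sum r_i\kappa(x_i)=0$. If $x_1\ge x_2$, then $\kappa(x_2)\le\kappa(x_1)\le-13$. This forces $x_3>x_2$ and makes the left side of the second equation negative. If $x_2\ge x_3$, then $\kappa(x_2)\ge\kappa(x_3)\ge24$. This forces $x_1<x_2$ and makes it positive. Hence $x_1<x_2<x_3$ for every agent.

## 5 Conclusions

For a fixed number $k\ge3$ of clusters of typical sizes, and under Assumptions 1 and 2, exact cluster assignment needs polynomially fewer edges than symmetric designs use. The optimum has order $n^{1+1/(k-1)}$ for linear agents. A two-slope controller achieves $O(n^{3/2})$ for all agents at once. The quadratic cost returns if that controller must have a positive derivative at the origin, or if the clusters must survive a failure.

Two questions remain open. For $k\ge4$, we have located the exponent for nonlinear agents only between $3/2-1/(2k)$ and $3/2$. We have also not determined the optimum for the exceptional size vectors excluded from Theorem 1.
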